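\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Hop-Counting Proof of the Error Bound for\\Hierarchical Distance Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distance model that is accurate only for nearby states can answer long-range queries by routing through a graph of landmarks. \citet{steccanella2026} bound the error of this estimator from both sides. We give a simpler proof of their theorem, with the same constants. The proof counts hops: the inequality that keeps a hop in the graph also serves as its price, so no telescoping sum and no auxiliary lemma is needed. An example shows that the resulting growth rate is attained, and that a subdivision property of paths, taken for granted in the original proof, cannot be omitted.
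\end{abstract}

\section{Introduction}
\label{sec:intro}

An agent planning towards a goal benefits from knowing how far away the goal is. The \emph{Minimum Action Distance} (MAD) measures this by the fewest actions that can lead from one state to another \citep{steccanella2022}. Learned approximations of the MAD tend to deteriorate with range. \emph{Hierarchical distance decomposition} \citep{steccanella2026} therefore discards the long-range predictions and chains short-range ones through landmark states.

The main guarantee for the method is a two-sided error bound, and most of its proof concerns overestimation. That proof builds a comparison route and keeps two bounds for each edge. A uniform bound shows that the edge belongs to the graph. A finer bound, which records the progress made along a shortest path, is then summed to price the route. We show that the finer bound is unnecessary. If the route skips its last landmark, multiplying the uniform bound by the number of hops already gives the theorem.

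This note contributes: (1) a short, direct proof of all three parts of the theorem (Section~\ref{sec:theory} and Appendix~\ref{app:proofs}); and (2) an example, not needed for that proof, showing that the upper bound has the best possible growth rate and can fail when paths cannot be subdivided (Appendix~\ref{app:discrete}).

\section{Related Work}
\label{sec:related}

\paragraph{Graph approximation of distances.}
Subdividing a shortest path and moving the division points to nearby samples is a standard device, used in the analysis of Isomap by \citet{bernstein2000} and revisited by \citet{trosset2020}. \citet{steccanella2026} apply it to an asymmetric distance known only through a locally accurate model. Theirs is the only earlier proof of Theorem~\ref{thm:main} that we know of.

\paragraph{Counting hops.}
Bounding a graph distance by the number of pieces in such a subdivision is also classical. It is the argument behind the \v{S}varc--Milnor lemma \citep{milnor1968}, which \citet{gray2009} extend to asymmetric distances. The closest argument to ours is that of \citet[Theorem~1]{ariascastro2021}. They estimate Euclidean distances by the connection radius times the hop count in an unweighted graph, and their comparison path leaves its endpoints in place.

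\paragraph{Relation to this note.}
The estimator, the theorem, the uniform edge bound and the argument for the lower bound are due to \citet{steccanella2026}, and hop counting is not new. Our observation is that hop counting, on a route with one landmark fewer, recovers their weighted bound with no loss in the constants. None of the results above is invoked in the proof.

\section{Problem Setting}
\label{sec:problem}

Let $\mathcal S$ be a set of states. The target $d^*:\mathcal S\times\mathcal S\to\mathbb R_{\ge0}$ is a quasimetric, such as the MAD: it satisfies $d^*(x,x)=0$ and the triangle inequality, and may be asymmetric. The model is any function $d_\theta:\mathcal S\times\mathcal S\to\mathbb R_{\ge0}$. We fix a spacing $\delta>0$ and a threshold multiplier $\kappa>1$.

\section{Hierarchical Distance Decomposition}
\label{sec:algorithm}

We recall the estimator in the form that the theorem concerns, in which the sets of entry and exit landmarks are not truncated.

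\subsection{Constructing the Landmark Graph}

A state $c$ \emph{covers} $s$ if $d_\theta(s,c)\le\delta$ and $d_\theta(c,s)\le\delta$. The landmark set $\mathcal C$ is built in one pass over a finite dataset, keeping each state that no earlier landmark covers. Call an ordered pair of states $(x,y)$ a \emph{hop} if $d_\theta(x,y)\le\kappa\delta$, and call $d_\theta(x,y)$ its \emph{cost}. The hops between landmarks are the edges of a weighted directed graph, whose shortest-path distance is denoted by $D_h$.

\subsection{Querying Distances}

Given a query $(s_0,s_g)$, let $c_s^*$ minimize $d_\theta(s_0,\cdot)$ and let $c_g^*$ minimize $d_\theta(\cdot,s_g)$ over $\mathcal C$. In the \emph{same-landmark regime}, $c_s^*=c_g^*$, the estimate is $\hat d_H(s_0,s_g)=d_\theta(s_0,s_g)$. Otherwise, in the \emph{multi-hop regime}, it is
\begin{equation}
\label{eq:estimate}
    \hat d_H(s_0,s_g)=\min_{c,c'}\;\bigl[d_\theta(s_0,c)+D_h(c,c')+d_\theta(c',s_g)\bigr],
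\end{equation}
where $c,c'$ range over the landmarks for which $(s_0,c)$ and $(c',s_g)$ are hops.

A \emph{route} is a sequence of hops $s_0\to c_0\to\dots\to c_m\to s_g$ with $m\ge0$ and all $c_i\in\mathcal C$. It has $m$ graph edges and $m+2$ hops. Landmarks may repeat, since deleting a cycle never raises the total cost. Equation~\ref{eq:estimate} thus says that $\hat d_H(s_0,s_g)$ is the least total cost of a route.

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Assumptions}

The hypotheses are those of \citet{steccanella2026}.

\begin{assumption}[Local accuracy]
\label{ass:local}
For some $\varepsilon\in[0,\delta]$, we have $|d_\theta(x,y)-d^*(x,y)|\le\varepsilon$ whenever at least one of $d_\theta(x,y)$ and $d^*(x,y)$ is at most $\kappa\delta$.
\end{assumption}

\begin{assumption}[Coverage]
\label{ass:coverage}
Each query $(s_0,s_g)$ is joined by a shortest $d^*$-path all of whose states are covered by landmarks.
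\end{assumption}

\paragraph{Paths.}
Put $M=\lceil d^*(s_0,s_g)/\delta\rceil$. The original proof begins by dividing the covered path into $M$ pieces, none longer than $\delta$ \citep[proof of Lemma~2]{steccanella2026}. We read Assumption~\ref{ass:coverage} in the same way, so that it supplies covered \emph{waypoints}
\begin{equation}
\label{eq:waypoints}
    s_0=w_0,\;w_1,\;\dots,\;w_M=s_g
    \qquad\text{with}\qquad d^*(w_{i-1},w_i)\le\delta .
\end{equation}
The division is always possible for a continuous path parametrized by length, and for the MAD when $\delta$ is a whole number of actions. Some such convention is unavoidable: without it the theorem is false (Proposition~\ref{prop:comb}).

\paragraph{Proof idea.}
Each side of the bound comes from one inequality.

\emph{Underestimation.} No route undercuts the target distance by more than $\varepsilon$ per hop. Applied to a route with two hops, this also settles the same-landmark regime.

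\emph{Overestimation.} Move every waypoint except the goal to a landmark that covers it. Entering the graph costs at most $\delta$, and each of the next $M$ hops costs at most $3\delta+3\varepsilon$. The additive $2\delta$ in the theorem pays for the entry and for rounding $d^*(s_0,s_g)$ up to $M\delta$. Moving the goal as well would add an exit hop and use up the $\delta$ needed for rounding.

\subsection{Two-Sided Error Bound}

\begin{theorem}[{\citealp[Theorem~1]{steccanella2026}}]
\label{thm:main}
Suppose that Assumptions~\ref{ass:local} and~\ref{ass:coverage} hold and that $\kappa\ge3+3\varepsilon/\delta$. Every query $(s_0,s_g)$, with $M=\lceil d^*(s_0,s_g)/\delta\rceil$, satisfies the following.
\begin{enumerate}
    \item[(i)] If $c_s^*\ne c_g^*$ and a cheapest route has $m$ graph edges, then
    \[
        \hat d_H(s_0,s_g)\;\ge\; d^*(s_0,s_g)-(m+2)\,\varepsilon .
    \]
    \item[(ii)] If $c_s^*\ne c_g^*$, then
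    \[
        \hat d_H(s_0,s_g)\;\le\; d^*(s_0,s_g)+M(2\delta+3\varepsilon)+2\delta .
    \]
    \item[(iii)] If $c_s^*=c_g^*$, then $\hat d_H(s_0,s_g)$ is within $\varepsilon$ of $d^*(s_0,s_g)$.
\end{enumerate}
\end{theorem}

\noindent Appendix~\ref{app:proofs} contains the complete proof. It never uses that the waypoints lie on a shortest path, or that their gaps sum to $d^*(s_0,s_g)$. Any covered states satisfying Equation~\ref{eq:waypoints} will do.

\paragraph{The growth rate.}
For distant pairs, the bound in (ii) is asymptotically $1+(2\delta+3\varepsilon)/\delta$ times the target distance. The next result, proved in Appendix~\ref{app:discrete}, compares this factor with what can occur.

\begin{proposition}[Worst-case growth]
\label{prop:comb}
Let $\delta\ge1$ and $\varepsilon\in[0,\delta]$ have an integer sum, and let $\kappa=3+3\varepsilon/\delta$. There is a sequence of instances and multi-hop queries in which $d^*$ is the MAD with unit action costs, Assumption~\ref{ass:local} holds, every state is covered, $d^*(s_0,s_g)\to\infty$, and
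\[
    \frac{\hat d_H(s_0,s_g)}{d^*(s_0,s_g)}\;\longrightarrow\;1+\frac{2\delta+3\varepsilon}{\lfloor\delta\rfloor}.
\]
\end{proposition}

When $\delta$ is an integer, the factor in (ii) is therefore attained. When it is not, the factor is exceeded, so coverage without subdivision does not imply (ii). Appendix~\ref{app:discrete} also gives the correct bound for that case.

\section{Conclusion}

The error bound for hierarchical distance decomposition follows from a lower bound on the cost of any route and a uniform upper bound on the hops of one route. Tracking progress along a shortest path is not required. The guarantee remains a worst-case one, and it does not extend here to truncated candidate sets or to thresholds below $3\delta+3\varepsilon$.

\subsection*{AI use statement}
This note, including its proofs, was written by an AI system.

\appendix

\section{Proofs}
\label{app:proofs}

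\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(i)} By Assumption~\ref{ass:local}, the target length of a hop exceeds its cost by at most $\varepsilon$. By the triangle inequality, any route with $m+2$ hops and total cost $L$ therefore satisfies
\begin{equation}
\label{eq:lower}
    d^*(s_0,s_g)\;\le\; L+(m+2)\,\varepsilon .
\end{equation}
Apply this to a cheapest route.

\medskip
\emph{(ii)} If $M=0$, then $s_0=s_g$, and the route through a landmark covering this state costs at most $2\delta$. Otherwise, let $z_i$ be a landmark covering $w_i$ for $0\le i<M$, and let $z_M=w_M=s_g$. Both $d^*(z_i,w_i)$ and $d^*(w_i,z_i)$ are at most $\delta+\varepsilon$, by Assumption~\ref{ass:local} for $i<M$ and trivially for $i=M$. Hence $d^*(z_{i-1},z_i)\le(\delta+\varepsilon)+\delta+(\delta+\varepsilon)\le\kappa\delta$, and Assumption~\ref{ass:local} gives
\begin{equation}
\label{eq:hop}
    d_\theta(z_{i-1},z_i)\;\le\;3\delta+3\varepsilon\;\le\;\kappa\delta
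    \qquad(1\le i\le M).
\end{equation}
So $s_0\to z_0\to\dots\to z_M$ is a route, and its first hop costs at most $\delta$. Since $M\delta<d^*(s_0,s_g)+\delta$,
\begin{equation}
\label{eq:count}
    \hat d_H(s_0,s_g)\;\le\;\delta+M(3\delta+3\varepsilon)\;<\;d^*(s_0,s_g)+M(2\delta+3\varepsilon)+2\delta .
\end{equation}

\emph{(iii)} Both query states are covered, so their common nearest landmark $c$ has $d_\theta(s_0,c)\le\delta$ and $d_\theta(c,s_g)\le\delta$. Equation~\ref{eq:lower} for the route $s_0\to c\to s_g$ gives $d^*(s_0,s_g)\le2\delta+2\varepsilon\le\kappa\delta$. The claim is now Assumption~\ref{ass:local} for the pair $(s_0,s_g)$.
\end{proof}

\section{Discrete Paths}
\label{app:discrete}

In this appendix $d^*$ is the MAD with unit action costs, $\delta\ge1$, and $\lambda=\lfloor\delta\rfloor$.

\begin{proof}[Proof of Proposition~\ref{prop:comb}]
Put $r=\delta+\varepsilon$ and let $n\ge1$. Take a path $x_0,\dots,x_n$, and attach to each $x_i$ a \emph{tooth}: a path of $r$ edges from $x_i$ to a tip $t_i$. An action crosses one edge in either direction, so $d^*$ is the distance in this tree. Let $d_\theta=d^*$, except that
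\begin{align*}
    d_\theta(t_i,y)=d_\theta(y,t_i)&=\min\bigl(d^*(y,t_i),\,\delta\bigr)
    &&\text{for $y$ on tooth $i$, including $x_i$},\\
    d_\theta(t_i,t_j)&=d^*(t_i,t_j)+\varepsilon=|i-j|+2\delta+3\varepsilon
    &&\text{for } i\ne j .
\end{align*}
Then $|d_\theta-d^*|\le\varepsilon$ everywhere. Let the dataset consist of one trajectory along each tooth, starting at its tip. Each tip covers its own tooth and no other tip, so $\mathcal C=\{t_0,\dots,t_n\}$ and every state is covered.

The query $(t_0,t_n)$ has $c_s^*=t_0\ne t_n=c_g^*$, and its routes visit only tips. Since $\kappa\delta=3\delta+3\varepsilon$, distinct tips $t_i,t_j$ form a hop exactly when $|i-j|\le\lambda$. A route therefore has at least $\lceil n/\lambda\rceil$ hops between distinct tips, and their values of $|i-j|$ sum to at least $n$. Advancing as far as possible at each hop attains both minima. Thus
\[
    \hat d_H(t_0,t_n)=n+\lceil n/\lambda\rceil\,(2\delta+3\varepsilon),
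    \qquad d^*(t_0,t_n)=n+2r ,
\]
and the claim follows on letting $n\to\infty$.
\end{proof}

\paragraph{Example.}
Take $\delta=3/2$, $\varepsilon=1/2$, $\kappa=4$ and $n=14$. Then $d^*(t_0,t_n)=18$ and $M=12$, so the right side of (ii) is $75$, whereas $\hat d_H(t_0,t_n)=77$. What fails is the subdivision: a path of $18$ actions cannot be divided at states into $12$ pieces of length at most $3/2$.

\paragraph{The bound for non-integer spacing.}
For every $\delta\ge1$, part (ii) holds with no subdivision convention once $M$ is replaced by $N=\lceil d^*(s_0,s_g)/\lambda\rceil$. The case $N=0$ is unchanged. For $N\ge1$, take as waypoints every $\lambda$-th state of the covered path, starting from $s_0$, together with $s_g$. There are $N$ gaps, each at most $\lambda$. The bound in Equation~\ref{eq:hop} becomes $\lambda+2\delta+3\varepsilon\le\kappa\delta$, and since $N\lambda<d^*(s_0,s_g)+\delta$, Equation~\ref{eq:count} becomes
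\[
    \hat d_H(s_0,s_g)\;\le\;\delta+N(\lambda+2\delta+3\varepsilon)\;<\;d^*(s_0,s_g)+N(2\delta+3\varepsilon)+2\delta .
\]
This matches the growth rate in Proposition~\ref{prop:comb}. Parts (i) and (iii) use no waypoints and hold as stated.

\end{document}
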